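\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\hankel}[2]{\mathcal{H}_{#2}(#1)}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rowspan}{rowspan}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{A short proof of the data-driven existence test for deadbeat observers of higher-order LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bharti and Pal showed that, for a discrete-time linear time-invariant (LTI) system of order $n$ with informative, noise-free data, a deadbeat observer (DBO) exists exactly when a row-space inclusion holds between Hankel matrices of depth $2n$. This letter gives a short, self-contained proof, whose main step is one linear dependence among $n+2$ consecutive states. The proof applies to every depth $k\geqslant n$ at which the data are informative, and no depth below $n$ works for all systems of order $n$. We also recover the construction of a consistent DBO and the parametrisation of the DBOs with square monomic denominator.
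\end{abstract}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{R}{ecorded} trajectories can replace a model in several observer design problems. For state-space systems with unknown inputs, this leads to kernel inclusions between data matrices \cite{turan,disaro}. A wider setting is that of Valcher and Willems \cite{valcher} and of Bisiacco, Valcher and Willems \cite{bisiacco}. There the system is any set of linear difference equations with constant coefficients, and its \emph{relevant} variables are to be recovered exactly, after a finite time, from its \emph{measured} variables. Bharti and Pal \cite{bharti} recently brought finite data into this setting. Their main result \cite[Theorem 15]{bharti} says that informative, noise-free Hankel matrices of depth $2n$, where $n$ is the order of the system, decide whether such a deadbeat observer (DBO) exists.

The difficulty is to show that a property of infinite trajectories, \emph{global reconstructibility}, is visible in a window of prescribed length \cite[Theorem 12]{bharti}. The proof in \cite{bharti}, the only earlier one known to us, bounds two quantities separately. The settling time is bounded by $n$ using the characterisation of reconstructibility by right monomic matrices \cite{bisiacco}, a block triangular form and a comparison of minors. The look-ahead is bounded by $n$ using a state representation, a quoted finite description of the weakly unobservable subspace and a concatenation of trajectories. The two bounds add up to $2n$, and \cite[Remark 13]{bharti} leaves open whether this can be lowered.

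Of these ingredients we keep only the existence of an $n$-dimensional state. Suppose the measured variables vanish at times $0,\ldots,n$. A linear dependence among the states at times $0,\ldots,n+1$ lets us continue a piece of the trajectory for ever by an \emph{invertible} recursion, with the measured variables still zero. Reconstructibility makes the continuation die out, so invertibility forces it to be zero from the start. This one observation replaces both bounds.

The devices involved are old. Writing a shifted snapshot matrix as the snapshot matrix times a companion matrix is standard in Krylov methods and dynamic mode decomposition \cite{rowley,arbabi}. Iterating a piece of a long trajectory is the idea of the pumping lemma, which has linear versions due to Jacob and Reutenauer (see \cite{reutenauer}). For system inversion, the bound $n$ on the delay goes back to Sain and Massey \cite{sain}; see \cite{kirtikar,ansari} for input reconstruction with unknown initial state and no invariant zeros. No result from these works is needed below. The letter contributes the following.
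\begin{itemize}
\item A direct proof that global reconstructibility is decided on the times $0,\ldots,k$ for any $k\geqslant n$, and an example showing that $n$ is the best threshold depending on the order alone (Section~\ref{sec:local}).
\item The test of Bharti and Pal for noise-free data that are informative at any depth $k\geqslant n$. Their theorem is the case $k=2n$ (Section~\ref{sec:data}).
\item Under the same hypotheses, a direct justification of their design algorithm for DBOs with square monomic denominator (Section~\ref{sec:design}). The test does not depend on this part.
\end{itemize}

\textit{Notation:} We follow \cite{bharti}. Thus $\N=\{0,1,\ldots\}$ and $\bs{k}=\{0,\ldots,k\}$. Vertical stacking is written $\col$. For a sequence $\bs{w}\in(\R^q)^\N$ we put $\bs{w}|_k=\col(\bs{w}(0),\ldots,\bs{w}(k))$ and $(\sigma\bs{w})(t)=\bs{w}(t+1)$. Real $g\times q$ polynomial matrices in $\sigma$ form the set $\R^{g\times q}[\sigma]$.

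\section{Preliminaries}\label{sec:prelim}
Throughout, the system is a behaviour
\begin{equation}\label{eq:behaviour}
\B=\{\bs{w}=\col(\bs{w}_1,\bs{w}_2)\in(\R^{q_1+q_2})^\N \mid R(\sigma)\bs{w}=0\},
\end{equation}
where $\bs{w}_1$ is measured and $\bs{w}_2$ is relevant. As usual, $R\in\R^{g\times(q_1+q_2)}[\sigma]$ is taken to have full row rank, and the \emph{order} $n$ of $\B$ is the largest degree of its $g\times g$ minors. The set $\B$ is a vector space with $\sigma\B\subseteq\B$. It need not be controllable. The next two notions come from \cite{valcher,bisiacco}, in the terminology of \cite{bharti}.

\begin{definition}\label{def:DBO}
For polynomial matrices $P$ and $Q$, the equation $Q(\sigma)\widehat{\bs{w}}_2=P(\sigma)\bs{w}_1$ is a \emph{DBO} for $\B$ if
\begin{itemize}
\item[(a)] it has a solution $\widehat{\bs{w}}_2$ for each $\bs{w}\in\B$, and
\item[(b)] there is an $M\in\N$ such that, for each $\bs{w}\in\B$, every solution has $\widehat{\bs{w}}_2(t)=\bs{w}_2(t)$ for $t\geqslant M$.
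\end{itemize}
It is \emph{consistent} if $\widehat{\bs{w}}_2=\bs{w}_2$ is a solution for each $\bs{w}\in\B$.
\end{definition}

\begin{definition}[Global reconstructibility]\label{def:global}
We call $\bs{w}_2$ \emph{globally reconstructible} from $\bs{w}_1$ if, for some $M\in\N$, any two trajectories in $\B$ with the same measured part agree from time $M$ on. By linearity, this means that
\begin{equation}\label{eq:global}
\bs{w}\in\B,\ \bs{w}_1=0\quad\Longrightarrow\quad \bs{w}_2(t)=0\ \text{ for }t\geqslant M.
\end{equation}
\end{definition}

The order enters only through the textbook reduction of \eqref{eq:behaviour} to first order (see, e.g., \cite{kailath,rapisarda}). We include the usual proof for completeness.

\begin{lemma}\label{lem:state}
Let $\B$ have order $n$. There are real matrices $E,F,G$ such that $\bs{w}\in\B$ if and only if some \emph{state} sequence $\bs{x}\in(\R^n)^\N$ satisfies
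\begin{equation}\label{eq:state}
E\bs{x}(t+1)=F\bs{x}(t)+G\bs{w}(t),\qquad t\in\N.
\end{equation}
\end{lemma}
\begin{proof}
Unimodular row operations preserve $\B$ and $n$. Use them to minimise the sum of the row degrees $\nu_1,\ldots,\nu_g$ of $R$. The leading coefficients of the rows are then independent, since a dependence would let us lower the degree of a highest-degree row involved in it. Hence $n=\sum_i\nu_i$. By substitution, a row $r(\sigma)=\sum_{j=0}^{\nu}r_j\sigma^j$ satisfies $r(\sigma)\bs{w}=0$ exactly when there are scalar sequences $\bs{x}_1,\ldots,\bs{x}_\nu$ with
\[
\bs{x}_j=\sigma\bs{x}_{j+1}+r_j\bs{w}\quad(0\leqslant j\leqslant\nu),
\]
where $\bs{x}_0=\bs{x}_{\nu+1}=0$. Collecting these equations over the rows of $R$ gives \eqref{eq:state}.
\end{proof}

\section{Local reconstructibility}\label{sec:local}
Finite data see only a window of each trajectory. Bharti and Pal introduced the matching form of reconstructibility.

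\begin{definition}[Local reconstructibility \cite{bharti}]\label{def:local}
Let $k\in\N$ and $N\in\bs{k}$. We call $\bs{w}_2$ \emph{$k$-locally $N$-reconstructible} from $\bs{w}_1$ if every $\bs{w}\in\B$ with $\bs{w}_1|_k=0$ has $\bs{w}_2(N)=0$.
\end{definition}

The following theorem carries all the difficulty. Its case $k=2n$ is \cite[Theorem 12]{bharti}.

\begin{theorem}\label{thm:local}
Let $\B$ have order $n$, and let $k\geqslant n$. Then $\bs{w}_2$ is globally reconstructible from $\bs{w}_1$ if and only if it is $k$-locally $N$-reconstructible from $\bs{w}_1$ for some $N\in\bs{n}$.
\end{theorem}
\begin{proof}
(If) Let $\bs{w}\in\B$ with $\bs{w}_1=0$. Applying Definition~\ref{def:local} to $\sigma^t\bs{w}$ gives $\bs{w}_2(t+N)=0$ for every $t\in\N$.

(Only if) Assume \eqref{eq:global}, and let $\mathcal{Z}=\{\bs{w}\in\B\mid\bs{w}_1|_k=0\}$. Take $\bs{w}\in\mathcal{Z}$ with a state sequence $\bs{x}$. The $n+2$ vectors $\bs{x}(0),\ldots,\bs{x}(n+1)\in\R^n$ satisfy two independent linear relations, and hence a relation with at least two nonzero coefficients. So, for some $0\leqslant a<b\leqslant n+1$,
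\[
\bs{x}(b)=c_a\bs{x}(a)+\cdots+c_{b-1}\bs{x}(b-1),\qquad c_a\neq0.
\]
Put $X=[\bs{x}(a)\ \cdots\ \bs{x}(b-1)]$, $W=[\bs{w}(a)\ \cdots\ \bs{w}(b-1)]$ and
\[
S=\begin{bmatrix}
0&\cdots&0&c_a\\
1&&&c_{a+1}\\
&\ddots&&\vdots\\
&&1&c_{b-1}
\end{bmatrix},
\]
with $S=c_a$ if $b=a+1$. Then $\det S=\pm c_a\neq0$ and $XS=[\bs{x}(a+1)\ \cdots\ \bs{x}(b)]$. Equation \eqref{eq:state} at times $a,\ldots,b-1$ therefore reads
\[
EXS=FX+GW.
\]
Multiplying on the right by $S^t\xi$ shows that, for every $\xi\in\R^{b-a}$, the sequence $t\mapsto WS^t\xi$ lies in $\B$, with state $t\mapsto XS^t\xi$. Its measured part is zero: since $b-1\leqslant n\leqslant k$, the first $q_1$ rows of $W$ vanish. Thus \eqref{eq:global} gives $WS^M=0$, and so $W=0$. In particular, $\bs{w}_2(a)=0$.

We have shown that $\mathcal{Z}$ is the union of its subspaces $\mathcal{Z}_a=\{\bs{w}\in\mathcal{Z}\mid\bs{w}_2(a)=0\}$, $a\in\bs{n}$. A real vector space is not a finite union of proper subspaces,\footnote{If $\bs{w}^a\in\mathcal{Z}\setminus\mathcal{Z}_a$ for each $a\in\bs{n}$, put $\bs{w}=\sum_{a}\lambda^a\bs{w}^a$. Each $\bs{w}_2(a)$ is a nonzero vector polynomial in $\lambda$, so $\bs{w}$ lies in no $\mathcal{Z}_a$ for all but finitely many $\lambda\in\R$.} so $\mathcal{Z}=\mathcal{Z}_N$ for some $N\in\bs{n}$.
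\end{proof}

The threshold cannot be lowered further.

\begin{example}\label{ex:sharp}
For $j\in\bs{n}$, the scalar equation $\sigma^n\bs{w}_1=\sigma^j\bs{w}_2$ defines a system of order $n$ that satisfies \eqref{eq:global} with $M=j$. The sequence $\bs{w}_2$ and the samples $\bs{w}_1(0),\ldots,\bs{w}_1(n-1)$ can be chosen freely. Hence, for $k<n$, $k$-local $N$-reconstructibility fails for every $N\in\bs{k}$. For $k=n$ it holds only for $N=j$.
\end{example}

\begin{remark}\label{rem:sharp}
By Theorem~\ref{thm:local} and Example~\ref{ex:sharp}, the worst-case threshold over systems of order $n$ is exactly $n$. This answers the question in \cite[Remark 13]{bharti}.
\end{remark}

\section{Data-driven test for reconstructibility}\label{sec:data}
Now let $R$ be unknown and $n$ known, and fix $k\geqslant n$. The dataset $\mathcal{W}$ consists of finitely many noise-free records $\widetilde{\bs{w}}^i|_{T_i}$, where $\widetilde{\bs{w}}^i\in\B$ and $T_i\geqslant k$. Its measured and relevant parts are $\mathcal{W}_1$ and $\mathcal{W}_2$. For $j=1,2$, the mosaic-Hankel matrix $\hankel{\mathcal{W}_j}{k}$ of depth $k$ has the columns
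\[
\col\big(\widetilde{\bs{w}}_j^i(t),\ldots,\widetilde{\bs{w}}_j^i(t+k)\big),\qquad 0\leqslant t\leqslant T_i-k,
\]
with the pairs $(i,t)$ in the same order for both $j$. Number the block rows from $0$ to $k$, and abbreviate
\[
H_1=\hankel{\mathcal{W}_1}{k},\qquad H_{2,N}=\text{block row $N$ of }\hankel{\mathcal{W}_2}{k}.
\]

\begin{assumption}[Informativity at depth $k$]\label{ass:data}
The image of $\col(H_1,H_{2,0},\ldots,H_{2,n})$ is $\{\col(\bs{w}_1|_k,\bs{w}_2|_n)\mid\bs{w}\in\B\}$.
\end{assumption}

For $k=2n$ this is \cite[Assumption 1]{bharti}, and the equivalence of (i) and (ii) below is \cite[Theorem 15]{bharti}.

\begin{theorem}\label{thm:data}
Let $\B$ have order $n$, let $k\geqslant n$, and let $\mathcal{W}$ satisfy Assumption~\ref{ass:data}. The following are equivalent.
\begin{itemize}
\item[(i)] $\bs{w}_2$ is globally reconstructible from $\bs{w}_1$.
\item[(ii)] For some $N\in\bs{n}$,
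\begin{equation}\label{eq:test}
\rowspan H_{2,N}\subseteq\rowspan H_1.
\end{equation}
\item[(iii)] $\B$ has a consistent DBO $\sigma^N\widehat{\bs{w}}_2=P_*(\sigma)\bs{w}_1$ with $N\leqslant n$ and $\deg P_*\leqslant k$.
\item[(iv)] $\B$ has a DBO.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Take $N$ from Theorem~\ref{thm:local}. If $H_1v=0$, Assumption~\ref{ass:data} gives $\bs{w}\in\B$ with $\bs{w}_1|_k=0$ and $\bs{w}_2(N)=H_{2,N}v$, so $H_{2,N}v=0$. Thus $\ker H_1\subseteq\ker H_{2,N}$, which is \eqref{eq:test}.

(ii)$\Rightarrow$(iii): Write
\begin{equation}\label{eq:gain}
H_{2,N}=[P_0\ \cdots\ P_k]H_1,\qquad P_*(\sigma)=\textstyle\sum_{i=0}^kP_i\sigma^i.
\end{equation}
By Assumption~\ref{ass:data}, $\bs{w}_2(N)=\sum_iP_i\bs{w}_1(i)$ for all $\bs{w}\in\B$. Applying this to every shift of $\bs{w}$ gives $\sigma^N\bs{w}_2=P_*(\sigma)\bs{w}_1$. So $\bs{w}_2$ solves the observer equation, and every solution agrees with it from time $N$ on.

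(iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(i): If $\bs{w}\in\B$ and $\bs{w}_1=0$, then $\widehat{\bs{w}}_2=0$ solves the observer equation. Definition~\ref{def:DBO}(b) now gives \eqref{eq:global}.
\end{proof}

\begin{remark}
The state in \eqref{eq:state} need not be minimal, and may be padded with unused coordinates. Hence both theorems remain true when $n$ is replaced throughout, including in Assumption~\ref{ass:data}, by an upper bound on the order.
\end{remark}

\section{Deadbeat observer design from finite data}\label{sec:design}
The proof of the test is complete. We now check that the design procedure of \cite[Section V]{bharti} also works at every depth $k\geqslant n$. As in that paper, we parametrise the DBOs whose denominator $Q$ is \emph{square monomic}, meaning that $Q$ is square and $\det Q$ is a nonzero monomial. The model-based form of the parametrisation is due to \cite{valcher,bisiacco}.

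Call a polynomial row $p$ an \emph{annihilator} if $p(\sigma)\bs{w}_1=0$ for all $\bs{w}\in\B$. The next lemma is a form of the classical bound of the lag by the order \cite{willems}. It too follows from a dependence among states.

\begin{lemma}\label{lem:ann}
If $\B$ has order $n$, every annihilator is a polynomial combination of annihilators of degree at most $n$.
\end{lemma}
\begin{proof}
Let $V_d=\{\bs{w}_1(d)\mid\bs{w}\in\B,\ \bs{w}_1(t)=0\text{ for }t<d\}$. A constant row $\ell$ vanishes on $V_d$ exactly when the functional $\ell\bs{w}_1(d)$ on $\B$ is a linear function of the earlier samples of $\bs{w}_1$. Equivalently, $\ell$ is the coefficient of $\sigma^d$ in an annihilator of degree at most $d$. It therefore suffices to prove $V_n\subseteq V_d$ for $d>n$. The leading term of an annihilator of degree $d$ can then be cancelled by $\sigma^{d-n}$ times one of degree $n$, and induction on $d$ finishes the proof.

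Let $\bs{w}\in\B$ have state $\bs{x}$ and satisfy $\bs{w}_1(t)=0$ for $t<n$. As $\bs{x}(0),\ldots,\bs{x}(n)$ are dependent, some $\bs{x}(a)$ with $a\leqslant n$ lies in $\mathcal{X}=\operatorname{span}\{\bs{x}(t)\mid a<t\leqslant n\}$. Linear combinations of \eqref{eq:state} at the times $a\leqslant t<n$ show that each $z\in\mathcal{X}$ satisfies $Ez=Fz'+G\col(0,v)$ for some $z'\in\mathcal{X}$ and $v\in\R^{q_2}$. Starting from $\bs{x}(n)\in\mathcal{X}$, take $d$ such backward steps. The result is a trajectory in $\B$ consisting of $d$ samples with zero measured part followed by $\sigma^n\bs{w}$. Hence $\bs{w}_1(n)\in V_d$.
\end{proof}

\noindent\textbf{Algorithm 1} (that of \cite{bharti}, at depth $k$)\\
\underline{Input}: A dataset satisfying Assumption~\ref{ass:data}, and $N\in\bs{n}$ satisfying \eqref{eq:test}.\\
(A) Solve \eqref{eq:gain} and return $\sigma^N\widehat{\bs{w}}_2=P_*(\sigma)\bs{w}_1$.\\
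(B) Choose $[L_0\ \cdots\ L_n]$ whose rows span the left kernel of $\hankel{\mathcal{W}_1}{n}$, and put $L(\sigma)=\sum_iL_i\sigma^i$. Return the polynomial pairs $(P,Q)$, with $Q$ square monomic, of the form
\begin{equation}\label{eq:param}
\begin{bmatrix}-P&Q\end{bmatrix}
=\begin{bmatrix}Y_1&Y_2\end{bmatrix}
\begin{bmatrix}-P_*&\sigma^NI_{q_2}\\ L&0\end{bmatrix},
\end{equation}
where $Y_1$ and $Y_2$ are Laurent polynomial matrices.

\begin{theorem}\label{thm:design}
Let $\B$ have order $n$, let $k\geqslant n$, and suppose that Assumption~\ref{ass:data} and \eqref{eq:test} hold, with $N\in\bs{n}$. Then step (A) returns a consistent DBO, and step (B) returns exactly the DBOs with square monomic $Q$.
\end{theorem}
\begin{proof}
Step (A) was justified in Theorem~\ref{thm:data}. By Assumption~\ref{ass:data}, the columns of $\hankel{\mathcal{W}_1}{n}$ span $\{\bs{w}_1|_n\mid\bs{w}\in\B\}$. By Lemma~\ref{lem:ann}, the annihilators are therefore the polynomial combinations of the rows of $L$.

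Fix $P$ and a square monomic $Q$, and put $D=QP_*-\sigma^NP$. Equation \eqref{eq:param} says that $Y_1=\sigma^{-N}Q$ and $D=\sigma^NY_2L$. It is solvable exactly when the rows of $\sigma^jD$ are annihilators for some $j\in\N$. On $\B$ we have $D(\sigma)\bs{w}_1=\sigma^N\bs{r}$, where $\bs{r}=Q(\sigma)\bs{w}_2-P(\sigma)\bs{w}_1$. So \eqref{eq:param} is solvable exactly when all the residuals $\bs{r}$ vanish from a common time on.

Write $\det Q=c\sigma^d$. Since $Q\adj Q=c\sigma^dI$ and $\sigma$ is onto, $Q(\sigma)$ is onto, so Definition~\ref{def:DBO}(a) always holds. Every estimation error $\bs{e}=\bs{w}_2-\widehat{\bs{w}}_2$ satisfies
\[
Q(\sigma)\bs{e}=\bs{r},\qquad c\sigma^d\bs{e}=(\adj Q)(\sigma)\bs{r}.
\]
Thus the residuals vanish from a common time on if and only if the errors do, which is Definition~\ref{def:DBO}(b).
\end{proof}

\section{Example}\label{sec:example}
We revisit the unknown-input system of \cite[Section VI]{bharti},
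\[
\sigma\bs{z}=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}\bs{z}
+\begin{bmatrix}-1\\1\end{bmatrix}\bs{d},\qquad \bs{y}=\bs{z}_1,
\]
with $\bs{w}_1=\bs{y}$ and $\bs{w}_2=\bs{z}$. Eliminating $\bs{d}$ leaves $\bs{y}=\bs{z}_1$ and $(\sigma+1)\bs{z}_1+\sigma\bs{z}_2=0$. So $n=1$, and we may take $k=1$. From $\bs{z}(0)=\col(2,3)$, the disturbance values $3,-2,-1$ produce the states $\col(0,-2)$, $\col(0,0)$ and $\col(1,-1)$. Then
\begin{gather*}
H_1=\begin{bmatrix}2&0&0\\0&0&1\end{bmatrix},\qquad
H_{2,0}=\begin{bmatrix}2&0&0\\3&-2&0\end{bmatrix},\\
H_{2,1}=\begin{bmatrix}0&0&1\\-2&0&-1\end{bmatrix}
=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}H_1.
\end{gather*}
The stack of these matrices has rank $3$, and $\bs{w}|_1$ depends linearly on the three numbers in $\bs{z}(0)$ and $\bs{d}(0)$. Hence Assumption~\ref{ass:data} holds. The inclusion \eqref{eq:test} fails for $N=0$ and holds for $N=1$, giving the consistent DBO
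\[
\sigma\widehat{\bs{z}}=\col(\sigma,\,-1-\sigma)\,\bs{y}.
\]
Bharti and Pal computed this observer at depth $4$. Here depth $1$ and four samples suffice.

\section{Conclusion}\label{sec:conclusion}
For informative, noise-free data, the existence test of Bharti and Pal follows from a first-order representation and one invertible companion matrix. The same argument lowers the depth from $2n$ to $n$, which is optimal in the worst case. As in \cite{bharti}, the observers obtained may use future measurements. Causality and noisy data are not treated here.

\begin{thebibliography}{99}
\bibitem{turan} M.~S. Turan and G.~Ferrari-Trecate, ``Data-driven unknown-input observers and state estimation,'' arXiv:2105.09626, 2021.
\bibitem{disaro} G.~Disar\`o and M.~E. Valcher, ``On the equivalence of model-based and data-driven approaches to the design of unknown-input observers,'' arXiv:2311.00673, 2023.
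\bibitem{valcher} M.~E. Valcher and J.~C. Willems, ``Dead beat observer synthesis,'' \emph{Systems Control Lett.}, vol.~37, pp.~285--292, 1999.
\bibitem{bisiacco} M.~Bisiacco, M.~E. Valcher, and J.~C. Willems, ``A behavioral approach to estimation and dead-beat observer design with applications to state-space models,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~11, pp.~1787--1797, 2006.
\bibitem{bharti} A.~Bharti and D.~Pal, ``Data-driven design of deadbeat observers for higher-order LTI systems,'' arXiv:2610.08404, 2026.
\bibitem{rowley} C.~W. Rowley, I.~Mezi\'c, S.~Bagheri, P.~Schlatter, and D.~S. Henningson, ``Spectral analysis of nonlinear flows,'' \emph{J. Fluid Mech.}, vol.~641, pp.~115--127, 2009.
\bibitem{arbabi} H.~Arbabi and I.~Mezi\'c, ``Ergodic theory, dynamic mode decomposition and computation of spectral properties of the Koopman operator,'' arXiv:1611.06664, 2016.
\bibitem{reutenauer} C.~Reutenauer, ``An Ogden-like iteration lemma for rational power series,'' \emph{Acta Inform.}, vol.~13, pp.~189--197, 1980.
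\bibitem{sain} M.~K. Sain and J.~L. Massey, ``Invertibility of linear time-invariant dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~14, no.~2, pp.~141--149, 1969.
\bibitem{kirtikar} S.~Kirtikar, H.~Palanthandalam-Madapusi, E.~Zattoni, and D.~S. Bernstein, ``$l$-delay input and initial-state reconstruction for discrete-time linear systems,'' \emph{Circuits Syst. Signal Process.}, vol.~30, pp.~233--262, 2011.
\bibitem{ansari} A.~Ansari and D.~S. Bernstein, ``Deadbeat unknown-input state estimation and input reconstruction for linear discrete-time systems,'' \emph{Automatica}, vol.~103, pp.~11--19, 2019.
\bibitem{kailath} T.~Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{rapisarda} P.~Rapisarda and J.~C. Willems, ``State maps for linear systems,'' \emph{SIAM J. Control Optim.}, vol.~35, no.~3, pp.~1053--1091, 1997.
\bibitem{willems} J.~C. Willems, ``Paradigms and puzzles in the theory of dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~3, pp.~259--294, 1991.
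\end{thebibliography}
\end{document}
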